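# A Short Proof of the Stability Criterion for a Distributed Observer of Coupled Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the distributed observer of Huang, Jiang, Zhao, Cheng and Wu for a continuous-time linear multi-agent system (MAS). Their main theorem assumes node-level observability, topological ordering consistency, non-Hurwitz agent dynamics, known inputs and stabilizing local gains. It states that the observer converges for sufficiently large coupling gain if and only if the communication graph is strongly connected. We give a short, self-contained proof of the full theorem that uses neither Laplacian spectra nor Kronecker products. The main idea is to turn an unstable eigenvector into a nonnegative function on the graph and to compare its values along one path. The argument also yields an explicit coupling gain. For undirected graphs with binary weights and directed graphs with in-degree normalized weights, it improves the original rules for choosing that gain.

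**Index Terms.** Distributed observer, leader-follower consensus, multi-agent systems, state estimation.

## I. Introduction

Distributed state estimation allows every member of a network to recover a global state from its own measurements and its neighbors' messages. Many distributed observers have been designed for this task. For example, Park and Martins gave a design based on decentralized control [2], and Kim *et al.* gave one that the nodes can construct locally [3]. More recently, Cao and Yin studied adaptive observers over undirected graphs [4], and Koo *et al.* analyzed the observer of [3] over switching networks [5]. For MASs coupled through both states and outputs, Huang *et al.* combined local Luenberger estimates with leader-follower consensus [1]. Their main result, [1, Theorem 1], characterizes the convergence of this observer by strong connectivity.

The only earlier proof of that theorem known to us is the one in [1]. It follows the usual spectral method for leader-follower systems (see, for instance, [6]). The error matrix is assembled in block triangular form, and its consensus blocks are Kronecker sums involving grounded Laplacians. The eigenvalues of these Laplacians are located by the spanning-tree lemma of Ren and Beard [7], which is invoked again for necessity. Explicit gains then require further results, including the matrix-tree theorem and Weyl's inequality.

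On the other hand, matrix theory and discrete potential theory offer more direct tools. Taussky's nonsingularity argument propagates the largest entry of a null vector through a graph [8]; a recent use in observer analysis is [9, Lemma 2]. Feingold and Varga replaced entries by norms of blocks [10], and Wu gave quantitative versions of Taussky's theorem [11]. The local Harnack inequality on graphs bounds a nonnegative supersolution by multiplying one factor per edge of a path [12], [13]. We borrow the block norms and the multiplication along a path, but we do not invoke any theorem from these works.

Motivated by these ideas, we work directly with the error equations. The contributions are as follows:

i) we prove sufficiency in [1, Theorem 1] by one inequality iterated along one path, which also gives an explicit gain;

ii) we prove necessity by exhibiting an estimation error that does not decay;

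iii) for two standard choices of weights, we use the same inequality to improve the gain rules of [1].

The paper is organized as follows. Section II states the model and the assumptions. Section III recalls the observer, proves the theorem and derives the gain rules. Section IV compares these rules with those of [1], and Section V concludes.

## II. Preliminaries and Problem Formulation

### A. Preliminaries of Graph Theory

Graphs are directed and have no self-loops. An edge $(l,i)$ carries information from $l$ to $i$, and $l$ is then an in-neighbor of $i$. Node $j$ *reaches* node $i$ if $i=j$ or there is a directed path from $j$ to $i$. A graph is strongly connected if every node reaches every node. It is undirected if the reverse of each edge is also an edge. A topological ordering lists the nodes so that all edges point forward.

### B. System Model

Consider the agents $j\in\mathcal V=\{1,\dots,m\}$, with states $x_j\in\mathbb R^{n_j}$, inputs $u_j$ and outputs $y_j$ satisfying

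$$
\dot x_j=A_{jj}x_j+\sum_{r\ne j}A_{jr}x_r+B_{jj}u_j,\qquad
y_j=C_{jj}x_j+\sum_{r\ne j}C_{jr}x_r. \tag{1}
$$

For $r\neq j$, the pair $(r,j)$ is an edge of the dynamics graph $\mathrm G_{\rm s}$ when $A_{jr}\ne0$, and of the sensing graph $\mathrm G_{\rm o}$ when $C_{jr}\ne0$. Messages travel over a third graph $\mathrm G_{\rm c}=(\mathcal V,\mathcal E_{\rm c})$, the communication graph.

### C. Problem Formulation

Each agent must estimate the whole state $x=(x_1,\dots,x_m)$. As in [1, Theorem 1], all agents know the inputs and the following assumptions hold.

**Assumption 1 (Node-level Observability).** Every pair $(A_{jj},C_{jj})$ is observable.

**Assumption 2 (Topological Ordering Consistency).** The graphs $\mathrm G_{\rm s}$ and $\mathrm G_{\rm o}$ admit a common topological ordering.

Assumption 1 serves only to provide gains $F_j$ that make $A_{jj}-F_jC_{jj}$ Hurwitz. By Assumption 2, we may number the agents so that $A_{jr}=0$ and $C_{jr}=0$ for $r>j$.

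## III. Distributed State Estimation Scheme

### A. Distributed Observer

Agent $i$ holds an estimate $\hat x^{(i)}=(\hat x_1^{(i)},\dots,\hat x_m^{(i)})$ of $x$. In addition, agent $j$ holds a Luenberger estimate of $x_j$. This estimate is called $\bar x_j$ in [1], and we call it $\hat x_j^{(0)}$.

For each $j$, the augmented graph $\mathrm G_{\rm c}^{(j)}$ consists of $\mathrm G_{\rm c}$, an extra node $0$ and the edge $(0,j)$. Each of its edges $(l,i)$ carries an arbitrary weight $w_{il}^{(j)}>0$, and $w_{il}^{(j)}=0$ for all other pairs. With coupling gain $\mu>0$, the observer [1, (6)] reads, for $i,j\in\mathcal V$,

$$
\dot{\hat x}_j^{(i)}=A_{jj}\hat x_j^{(i)}+\sum_{r<j}A_{jr}\hat x_r^{(i)}+B_{jj}u_j+\mu\sum_{l=0}^m w_{il}^{(j)}\big(\hat x_j^{(l)}-\hat x_j^{(i)}\big), \tag{2a}
$$

$$
\dot{\hat x}_j^{(0)}=A_{jj}\hat x_j^{(0)}+\sum_{r<j}A_{jr}\hat x_r^{(j)}+B_{jj}u_j+F_j\Big(y_j-C_{jj}\hat x_j^{(0)}-\sum_{r<j}C_{jr}\hat x_r^{(j)}\Big). \tag{2b}
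$$

The observer is *stable* if $\hat x^{(i)}(t)-x(t)\to0$ as $t\to\infty$ for all $i\in\mathcal V$ and all initial conditions.

### B. Stabilizability Analysis

Fix any norm on each space $\mathbb C^{n_j}$, and use the induced matrix norms. Define

$$
a=\max_j\|A_{jj}\|,\qquad d_i^{(j)}=\sum_{l=0}^m w_{il}^{(j)},\qquad K=\max\frac{1+d_i^{(j)}}{w_{il}^{(j)}}>1,
$$

where the last maximum runs over all positive weights.

**Theorem 1 ([1, Theorem 1], with an explicit gain).** Let the MAS (1) satisfy Assumptions 1–2. Suppose that no $A_{jj}$ is Hurwitz and that every $A_{jj}-F_jC_{jj}$ is Hurwitz. Then the observer (2) is stable for sufficiently large $\mu$ if and only if $\mathrm G_{\rm c}$ is strongly connected. More precisely, if $\mathrm G_{\rm c}$ is strongly connected, every $\mu>aK^m$ gives stability; otherwise no $\mu$ does.

*Proof.* By (1) and (2), the errors $e_j^{(i)}=\hat x_j^{(i)}-x_j$ obey the linear time-invariant system

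$$
\dot e_j^{(i)}=A_{jj}e_j^{(i)}+\mu\sum_{l=0}^m w_{il}^{(j)}\big(e_j^{(l)}-e_j^{(i)}\big)+\sum_{r<j}A_{jr}e_r^{(i)},\qquad i\in\mathcal V, \tag{3a}
$$

$$
\dot e_j^{(0)}=(A_{jj}-F_jC_{jj})e_j^{(0)}+\sum_{r<j}(A_{jr}-F_jC_{jr})e_r^{(j)}. \tag{3b}
$$

**If.** Suppose that (3) has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. It suffices to show that $\mu\le aK^m$.

Take an eigenvector, and let $j$ be the least index for which its blocks $v_0,\dots,v_m$ in the positions of $e_j^{(0)},\dots,e_j^{(m)}$ are not all zero. The sums over $r<j$ then vanish, and we drop the superscript $(j)$. Since $A_{jj}-F_jC_{jj}$ is Hurwitz, (3b) gives $v_0=0$. Equation (3a) gives

$$
(\lambda+\mu d_i)v_i=A_{jj}v_i+\mu\sum_l w_{il}v_l,\qquad i\in\mathcal V.
$$

Put $z_i=\|v_i\|$, and scale the eigenvector so that the largest of these numbers is $z_k=\mu$. Taking norms, using $|\lambda+\mu d_i|\ge\mu d_i$ and $\|A_{jj}v_i\|\le a\mu$, and dividing by $\mu$, we obtain

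$$
\sum_l w_{il}(z_i-z_l)\le a,\qquad i\in\mathcal V. \tag{4}
$$

Now set $g_i=\mu+a-z_i$ for $0\le i\le m$. Then $g_i\ge a\ge0$, and (4) becomes

$$
\sum_l w_{il}\,g_l\le d_ig_i+a\le(1+d_i)g_i .
$$

Every term on the left is nonnegative, so $g_l\le Kg_i$ for each edge $(l,i)$ of $\mathrm G_{\rm c}^{(j)}$. By strong connectivity, there is a path $0\to j\to\cdots\to k$ with at most $m$ edges. Following it gives

$$
\mu\le g_0\le K^mg_k=aK^m .
$$

**Only if.** If $\mathrm G_{\rm c}$ is not strongly connected, then for some $j$ the set $U$ of agents not reached by $j$ is nonempty. No edge of $\mathrm G_{\rm c}^{(j)}$ enters $U$ from outside. Since $A_{jj}$ is not Hurwitz, there is $\xi\in\mathbb R^{n_j}$ with $\exp(A_{jj}t)\xi\not\to0$.

Initialize the observer so that $e_j^{(i)}(0)=\xi$ for $i\in U$ and all other errors are zero. The errors with subscript $r<j$ satisfy a closed homogeneous system, so they stay zero. Hence the equations (3a) for $e_j^{(i)}$, $i\in U$, also form a closed system. Its unique solution is

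$$
e_j^{(i)}(t)=\exp(A_{jj}t)\,\xi,\qquad i\in U,
$$

because these functions coincide and so make every consensus term vanish. Thus the observer is not stable for any $\mu$. ∎

**Remark 1.** The proof uses only two background facts: linear differential equations have unique solutions, and all solutions of a linear time-invariant system decay exactly when its matrix is Hurwitz. From [1] it retains the error equations and their ordering. It removes the location of the Laplacian spectrum, both directions of the spanning-tree criterion, the passage to grounded Laplacians and the eigenvalue formula for Kronecker sums.

**Remark 2.** One could shorten the proof in [1] by applying Taussky's argument to the grounded Laplacian. The Kronecker-sum step would remain, and the gain would still depend on unknown eigenvalues. Taussky's argument does not apply directly to (3), since it needs zero on the right of (4). Adding $a$ in the definition of $g_i$ absorbs that term, so the graph and the agent dynamics are handled in a single step. Unlike the spectral method, this does not identify the smallest stabilizing gain for a given graph, which the theorem does not require.

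### C. Fully Distributed Design

The proof of Theorem 1 is complete. We now show that (4) also gives gain rules that depend only on a bound $\overline m\ge m$ and on $\rho=\max_j\rho(A_{jj})$, where $\rho(\cdot)$ denotes the spectral radius. Define the increasing sequence

$$
\beta_m=\sum_{s=1}^m\frac{m!}{(m-s)!}<3\,m! .
$$

**Corollary 1.** Let Assumption 2 hold, let every $A_{jj}-F_jC_{jj}$ be Hurwitz, and let $\mathrm G_{\rm c}$ be strongly connected with $m\le\overline m$. The observer (2) is stable in each of the following cases:

1. $\mathrm G_{\rm c}$ is undirected, all positive weights equal $1$, and $\mu>\rho\,\overline m(\overline m+1)/2$.
2. Each edge $(l,i)$ of $\mathrm G_{\rm c}^{(j)}$ has weight $1/\nu_i^{(j)}$, where $\nu_i^{(j)}$ is the number of in-neighbors of $i$ in that graph, and $\mu>\rho\,\beta_{\overline m}$.

*Proof.* Every square matrix has induced norms arbitrarily close to its spectral radius: triangularize it, and rescale the basis to make the off-diagonal entries small. We may therefore assume that the strict inequality for $\mu$ holds with $a$ in place of $\rho$. If the matrix of (3) is not Hurwitz, the preceding proof supplies an index $j$ and numbers $z_i\in[0,\mu]$ that satisfy (4), with $z_0=0$ and $z_k=\mu$.

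*Case 1.* List the agents as $i_1,\dots,i_m$ in nonincreasing order of $z_i$, and put $i_{m+1}=0$. For $1\le s\le m$, sum (4) over $i\in P=\{i_1,\dots,i_s\}$. The terms with $l\in P$ cancel in pairs, and the others are nonnegative. Since node $0$ reaches every agent, some edge enters $P$, and it contributes at least $z_{i_s}-z_{i_{s+1}}$. Hence $z_{i_s}-z_{i_{s+1}}\le sa$. Summing over $s$ gives $\mu\le am(m+1)/2$, a contradiction.

*Case 2.* Put $h_i=\mu-z_i\ge0$. Here $d_i=1$, so (4) gives $h_l\le\nu_i(h_i+a)$ on each edge $(l,i)$. Take a shortest path $0=i_0,i_1,\dots,i_q=k$. None of the $s$ nodes $i_0,\dots,i_{s-2},i_s$ is an in-neighbor of $i_s$, so

$$
h_{i_{s-1}}\le(m+1-s)(h_{i_s}+a),\qquad 1\le s\le q.
$$

Iterating from $h_k=0$ gives $\mu=h_0\le a\beta_m$, again a contradiction. ∎

**Remark 3.** For the integrator agents used in cooperative localization in [1], $\rho=0$. The norms can then make $a$ arbitrarily small, while $K$ does not depend on them. Under the hypotheses of Theorem 1 and strong connectivity, every $\mu>0$ is therefore stabilizing for such agents, with arbitrary positive edge weights.

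## IV. Numerical Examples

The rules of [1] for the two cases of Corollary 1 are $\mu>\rho M_1$ and $\mu>\rho M_2$, where

$$
M_1=\overline m\Big(\frac{\overline m^2-\overline m+4}{4}\Big)^{\overline m-1},\qquad
M_2=\Big(1-\Big(1-\frac1{(\overline m+1)!}\Big)^{1/\overline m}\Big)^{-1}.
$$

The following table evaluates the four multipliers, with $M_2$ rounded.

| $\overline m$ | $M_1$ | $\overline m(\overline m+1)/2$ | $M_2$ | $\beta_{\overline m}$ |
|---|---|---|---|---|
| 3 | 18.75 | 6 | 71.0 | 15 |
| 4 | 256 | 10 | 478.5 | 64 |
| 5 | 6480 | 15 | 3598.0 | 325 |

The multipliers of Corollary 1 never exceed those of [1]. In the first case they agree for $\overline m=1$, and for $\overline m\ge2$ we have $(\overline m^2-\overline m+4)/4\ge(\overline m+1)/2\ge1$. In the second case, $\beta_{\overline m}\le\overline m\cdot\overline m!<(\overline m+1)!\le M_2$.

## V. Conclusions

In this paper, we gave an elementary proof of the main theorem of [1] under its original hypotheses. Sufficiency follows from one norm inequality applied along a path. Necessity follows from an explicit error trajectory shared by the agents that a given agent cannot reach. The same inequality gives an explicit coupling gain for arbitrary positive edge weights, and improved gain rules for undirected binary and in-degree normalized weights.
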